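\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}
\title{On the effect lags of a rough predictor in nonlinear functional regression: two visits per subject suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A longitudinal response is allowed to be an unknown differentiable functional of a predictor over a past time window, and to depend on latent variables. We show that the two lags delimiting the window are identified from two response measurements and two noisy predictor measurements per subject. One response measurement is not enough, even with complete predictor curves. We assume that the window is common to all subjects, that visit times are random and uninformative, and that the gradient of the functional is smooth inside the window and regular and nondegenerate at its ends. The predictor must be rough and satisfy a Stein identity; an example is Brownian motion plus a smooth curve driven by the latent variables. For known smoothness indices and a fixed number (at least two) of responses per subject, a moment estimator attains the minimax rate from sparse to dense sampling of the predictor. This rate equals that of the Gaussian linear model with known covariance and no confounding. Undersmoothing gives asymptotically valid confidence intervals. Neither the functional nor the covariance is estimated.
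\end{abstract}

\section{Introduction}
In longitudinal studies an exposure often starts to act after a delay and stops acting some time later. These two delays, the effect lags, are frequently the main object of the study. An ecologist may ask, for instance, which past months of weather matter for the present growth of a tree. The response is typically recorded at a few irregular visits, while the exposure may be recorded rarely or almost continuously.

The usual description is the lag functional linear model
\begin{equation}\label{linear}
Y(t)=\beta_0(t)+\int_{\delta_1}^{\delta_2}\beta(s,t)X(t-s)\,ds+e(t).
\end{equation}
It descends from the historical model of Malfait and Ramsay (2003); see also Harezlak et al.\ (2007) and Kim et al.\ (2011). Liu et al.\ (2019) fit it with dense and sparse predictors and select the lags by cross validation, but their theorems take the lags as given. Xun and Cao (2019) select the lag by penalization. For a scalar response, Hall and Hooker (2016) and Guan et al.\ (2020) give consistent estimators of the end of the support of the slope.

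In all these works the lags are tied to a linear model. Yet temperature may be harmful at both extremes, subjects may react in opposite directions, and unrecorded factors may drive both exposure and response. The support of the best linear coefficient can then be unrelated to the true window. Nonlinear and heterogeneous distributed lag models (Gasparrini et al.\ 2010, Mork et al.\ 2021) address the first two difficulties by modelling the effect. Estimating the effect without a model is unattractive, since nonparametric regression on a random curve typically converges more slowly than any power of the sample size (Mas 2012).

The closest work is on points of impact. Building on Kneip et al.\ (2016), Po{\ss} et al.\ (2020) consider $Y=g(X(\tau_1),\dots,X(\tau_k))+e$ with $g$ unknown and $X$ rough and (conditionally) Gaussian. By Stein's lemma, the points $\tau_l$ are kinks of $u\mapsto E[YX(u)]$. We borrow this idea. Their method needs dense curves, finitely many points and nonzero mean partial derivatives of $g$. The last condition excludes symmetric U-shaped effects and effects that cancel across subjects.

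Our contribution is a theory for the lags in which the functional is left unspecified and no average effect is required to be nonzero. Under the roughness, smoothness and sampling conditions (A1)--(A4) of section 2, we prove the following.
\begin{itemize}
\item Two responses and two predictor values per subject identify the lags. One response does not. Latent confounders are allowed if their contribution to the predictor is smooth enough, and the smoothness threshold cannot be lowered.
\item For known smoothness indices, the minimax rate is the same as in the Gaussian, unconfounded version of (\ref{linear}). For example, take a predictor of Brownian roughness and a gradient that is Lipschitz in the window and jumps at its ends. With $n$ subjects, $m\ge2$ predictor values and a fixed number $m_Y\ge2$ of responses for each, the rate is $n^{-2/5}+(nm)^{-2/7}$.
\item The undersmoothed estimator is asymptotically normal, with an explicit standard error, provided that discrete predictor values carry nondegenerate noise.
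\end{itemize}

The reason is that the window moves with time. Let $a(t)$ be the random sensitivity of $Y(t)$ to the predictor at one end of its window. The cross moment of $Y(t)$ and $X$ has a kink there of size proportional to $Ea(t)$, which may be zero. A second response, at a nearby time $t'$, sees a short piece of the predictor that the first does not see. Multiplying by $Y(t')$ and by a contrast of that piece changes the size of the kink to about $E[a(t)a(t')]\approx Ea(t)^2$, which cannot cancel.

The other ingredients have precedents. Second order Stein identities were used for symmetric effects by Li (1992). Products of distinct measurements remove noise as in Yao et al.\ (2005). Fine scale variation is known to protect against smooth confounding in spatial statistics (Paciorek 2010). Our last estimation step adapts the zero crossing method of Goldenshluger et al.\ (2006), and our exponents have the form they found for a change point under a known convolution.

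Section 2 states the model, and section 3 treats identification. In section 4 the estimator is constructed and its rate is derived. Section 5 gives the matching lower bound and section 6 the confidence intervals. We close with a discussion.

\section{Model}
We observe $n$ independent and identically distributed subjects, and mostly omit the subject index $i$. Each has a continuous predictor curve $X$ on $I=[-1,1]$ and a latent variable $U$ with values in an arbitrary measurable space. The data are $(T_j,Y_j)$, $j\le m_Y$, with $T_j\in[0,1]$, and $(S_l,W_l)$, $l\le m$, with $S_l\in I$. Writing $\cG=\sigma(X,U,T_1,\dots,T_{m_Y})$, the model is
\begin{equation}\label{model}
E(Y_j\mid\cG)=F_{T_j}(X,U),\qquad W_l=X(S_l)+\epsilon_l .
\end{equation}
The variable $U$ holds random effects, serially correlated errors and confounders. The number $m_Y$ is fixed, and $m$ may depend on $n$. We write $m=\infty$ when the whole curve $X$ is observed without noise.

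For $\gamma=k+\theta$ with $k$ an integer and $0<\theta\le1$, $C^\gamma$ is the space of functions whose $k$th derivative is $\theta$-H\"older. We write $\|\cdot\|_a$ for the norm of $L^a(P)$, and $C^\gamma_{16}$ for $C^\gamma$ with values in $L^{16}(P)$. A \emph{functional} is a measurable map $G(x,U)$ that is continuously Fr\'echet differentiable in $x\in C(I)$. Its derivative in direction $g$ is $DG[g]$, with operator norm $|DG|$. Omitted arguments are $(X,U)$.

Fix integers $r\ge1$, $q\ge0$ and numbers $\nu>0$, $L\ge1$, and put
$$p=2r+q,\qquad \kappa=\min(\nu,1).$$
The class $\cP=\cP(r,q,\nu,L)$ consists of the models satisfying the following conditions.

\begin{itemize}
\item[(A1)] \emph{Sampling.} The $T_j$ are iid, independent of $(X,U)$, with a density between $1/L$ and $L$. The $Y_j$ are independent given $\cG$, and $\|Y_j\|_{16}\le L$. The $S_l$ are iid with a density $f\ge1/L$ of norm at most $L$ in $C^{p+\nu}$. The $\epsilon_l$ are iid and centred, with $\|\epsilon_l\|_{16}\le L$. The sequences $(S_l)$ and $(\epsilon_l)$ are independent of each other and of $(X,U,(T_j),(Y_j))$. If $m=\infty$, put $f=1$ below.

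\item[(A2)] \emph{Predictor.} We have $\sup_u\|X(u)\|_{16}\le L$. There are a random function $Z$, of norm at most $L$ in $C^{p+\nu}_{16}$, and a kernel $C$, which may depend on $U$, such that
\begin{equation}\label{stein}
E[G\,X(u)]=E[G\,Z(u)]+E\,DG[C(u,\cdot)],\qquad u\in I,
\end{equation}
for every functional $G$ with $\|G\|_{16/15}+E|DG|<\infty$. Moreover
$$C(u,v)=C_0(u,v)+(-1)^r\frac{(u-v)_+^{2r-1}}{(2r-1)!}H(u,v),$$
where $C_0$ and $H$ have norm at most $L$ in $C^{p+\nu}(I^2)$ and $H(v,v)\ge1/L$.

\item[(A3)] \emph{Window.} The numbers $\delta_1$, $\delta_2-\delta_1$ and $1-\delta_2$ are at least $1/L$. Each $F_t$ is a functional, jointly measurable in all arguments, with $\|F_t\|_{16}\le L$ and
$$DF_t(x,U)[g]=\int_{\delta_1}^{\delta_2}\beta(s,t;x,U)\,g(t-s)\,ds .$$
On $[\delta_1,\delta_2]$ the function $\beta(\cdot,t;x,U)$ has $q$ continuous derivatives, and those of order less than $q$ vanish at both ends. The norm of $\beta(\cdot,t;X,U)$ in $C^{q+\nu}_{16}[\delta_1,\delta_2]$ is at most $L$.

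\item[(A4)] \emph{Ends.} For $j=1,2$, $a_j(t)=\partial_s^q\beta(\delta_j,t;\cdot,\cdot)$ is a functional, and
$$\big\||Da_j(t)|\big\|_{16}\le L,\quad \|a_j(t)-a_j(t')\|_2\le L|t-t'|^{1/L},\quad \int_0^1Ea_j(t)^2dt\ge\frac1L .$$
\end{itemize}

By (A3), $F_t$ depends on $x$ only through its restriction to the window $[t-\delta_2,t-\delta_1]$. Hence the same is true of $DF_t$ and $a_j(t)$. The effect starts and stops abruptly if $q=0$, and fades like a $q$th power otherwise. In the linear model, $\beta$ is the coefficient function of (\ref{linear}). Subject to the stated bounds, the conditions also cover
$$\Phi\Big(t,U,\int_{\delta_1}^{\delta_2}w(s,t,U)x(t-s)ds\Big)\qquad\text{and}\qquad\int_{\delta_1}^{\delta_2}\Phi\big(x(t-s),s,t,U\big)ds,$$
with $\Phi$ and the vector $w$ unknown. For the second form take $q=0$ and $\nu=1/2$. Responses may be binary or counts.

Condition (A2) holds in the following situations.
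\begin{itemize}
\item Given $U$, $X$ is Gaussian with mean $Z$ and covariance $C$ of the stated regularity. Then (\ref{stein}) is the lemma of Stein (1981), applied to $X(u)-Z(u)$ conditionally on $U$ and on the part of $X$ independent of that variable. The condition on $C$ is of the type introduced by Sacks and Ylvisaker (1966). Brownian motion and the Ornstein--Uhlenbeck process have $r=1$. For general $r$ we shall use the Mat\'ern covariance $\Lambda(u-v)$ with Fourier transform $\hat\Lambda(\lambda)=(1+\lambda^2)^{-r}$. It has the required form with $H(v,v)=1$, since $(1-\partial^2)^r\Lambda$ is the Dirac mass and $\Lambda$ agrees with an entire function on each half line.

\item Given $U$, $X$ solves $dX(u)=\mu(u,X(u))du+d\mathcal B(u)$ with $X(-1)=x_0$, where $\mathcal B$ is a Brownian motion. Here $x_0$ and $\mu$ may depend on $U$, and $x_0$, $\mu$ and the derivatives of $\mu$ up to order three are uniformly bounded. By the formulas of Girsanov and It\^o, $X$ has a density $\pi$ with respect to Brownian motion started at $x_0$, and
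$$D\log\pi[g]=\mu(1,X(1))g(1)-\int_I\varpi(v,X(v))g(v)dv,$$
where $\varpi=\mu_u+\mu\mu_x+\mu_{xx}/2$. The Gaussian identity for $G\pi$ gives (\ref{stein}) with $C(u,v)=1+\min(u,v)$ and $Z(u)=x_0+D\log\pi[C(u,\cdot)]$. Since $Z''(u)=\varpi(u,X(u))$, (A2) holds with $r=1$, $q=0$, $\nu=1/2$.
\end{itemize}

Several predictors need no separate treatment if they are conditionally independent given the latent variable. To study one of them, include the others in $U$. Thus a dense and a sparse predictor, dependent through their smooth parts, are each handled at their own sampling frequency.

\section{Identification}
Constants implied by $\lesssim$ and $O(\cdot)$ are uniform over $\cP$, $n$, $m$ and the time points. Put
$$K(u,v)=f(u)C(u,v),\qquad \vartheta(u)=(-1)^rf(u)H(u,u),$$
and $(Kg)(u)=\int_IK(u,v)g(v)dv$. For $\chi\in C_c^\infty(0,1)$ and $t\in[0,1]$, define
$$X_t[\chi]=\int\chi(s)(fX)(t-s)ds,\qquad K_t[\chi]=\int\chi(s)K(t-s,\cdot)ds,$$
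and define $Z_t[\chi]$ like $X_t[\chi]$. Integration of (\ref{stein}) gives
\begin{equation}\label{stein2}
E\big[G\,X_t[\chi]\big]=E\big[G\,Z_t[\chi]\big]+E\,DG\big[K_t[\chi]\big].
\end{equation}
We write $\rho^\sharp=(-1)^p\rho^{(p)}$, so that $\int\rho^\sharp g=\int\rho\,g^{(p)}$ for test functions $\rho$.

Let $g$ be piecewise continuous. Then $Kg$ has $2r-1$ Lipschitz derivatives, and away from the jumps of $g$,
\begin{equation}\label{green}
(Kg)^{(2r)}(u)=\vartheta(u)g(u)+\int_{-1}^uH_1(u,v)g(v)dv+\int_IH_2(u,v)g(v)dv .
\end{equation}
Here $H_1$ and $H_2$ are the $2r$th derivatives in $u$ of $(-1)^rf(u)(u-v)^{2r-1}H(u,v)/(2r-1)!$ and of $f(u)C_0(u,v)$. Both are bounded in $C^{q+\nu}(I^2)$.

\begin{lemma}\label{l1}
(i) If $g\in C^{q+\nu}(I)$, then $\|Kg\|_{C^{p+\nu}}\lesssim\|g\|_{C^{q+\nu}}$.

(ii) The function $\Gamma_t(s)=DF_t[K(t-s,\cdot)]$, $t-s\in I$, has $p-1$ continuous derivatives. It is bounded in $C^{p+\nu}_{16}$ on each of the three intervals cut out by $\delta_1$ and $\delta_2$. At $\delta_j$ its $p$th derivative jumps by
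$$\alpha_j(t)=(-1)^{j+1}\vartheta(t-\delta_j)a_j(t).$$
\end{lemma}

\begin{proof}
Consider the first integral in (\ref{green}). Its $l$th derivative is $\int_{-1}^u\partial_u^lH_1(u,v)g(v)dv$ plus products of derivatives of $H_1$ on the diagonal with derivatives of $g$, of total order at most $l-1$. Hence the right side of (\ref{green}) is $C^{q+\nu}$ on every interval where $g$ is. This proves (i). The computation remains valid for $g$ with values in $L^{16}$, because the bounds on $\vartheta,H_1,H_2$ are not random.

For (ii), take $g(v)=\beta(t-v,t;X,U)$ on the window and $g=0$ elsewhere. Then $\Gamma_t(s)=(Kg)(t-s)$. The derivatives of $g$ of order less than $q$ are continuous on $I$. So $Kg$ has $p-1$ continuous derivatives, and $(Kg)^{(p)}-\vartheta g^{(q)}$ extends continuously across the ends of the window. As $p+q$ is even, $\Gamma_t^{(p)}(s)$ has the same jumps as $\vartheta(t-s)\partial_s^q\beta(s,t)\one\{\delta_1<s<\delta_2\}$.
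\end{proof}

For $\chi\in C_c^\infty(0,1)$ and a weight $\omega=\omega(T_1,T_2)$ with $|\omega|\le1$, we introduce the moment curve
\begin{equation}\label{M}
M(s)=E\big[R\,(fX)(T_1-s)\big],\qquad R=\omega\,F_{T_1}F_{T_2}X_{T_2}[\chi],\qquad s\in(0,1).
\end{equation}
It is determined by the law of four measurements, because by (A1)
\begin{equation}\label{observable}
\int\rho M=E\big[\omega\,Y_1Y_2\,\chi(T_2-S_2)W_2\,\rho(T_1-S_1)W_1\big],\qquad\rho\in C_c^\infty(0,1).
\end{equation}
If $m=\infty$, the same holds with the observed $X_{T_2}[\chi]X_{T_1}[\rho]$ in place of the factors involving $S_l$ and $W_l$.

\begin{lemma}\label{l2}
The function $M^{(p-1)}$ exists and is Lipschitz. Its derivative is
\begin{equation}\label{B}
B(s)=A_1\one\{s>\delta_1\}+A_2\one\{s>\delta_2\}+B_0(s),
\end{equation}
where $B_0\in C^\kappa$ and $A_j=E\big[\omega\,\alpha_j(T_1)F_{T_2}X_{T_2}[\chi]\big]$. Suppose in addition that $\eta\le1/(4L)$ and that $\omega$ vanishes unless $\eta\le|T_2-T_1|\le2\eta$. Then $B$ is $C^\nu$ on $(\delta_j-\eta,\delta_j)$ and on $(\delta_j,\delta_j+\eta)$. For fixed $\chi$, all the norms are bounded uniformly over $\cP$.
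\end{lemma}

\begin{proof}
Condition on $T_1=t$, $T_2=t'$, and put $\xi=X_{t'}[\chi]$ and $g(v)=\chi(t'-v)f(v)$. Identity (\ref{stein}) for $G=F_tF_{t'}\xi$ gives
\begin{align*}
E[G\,(fX)(t-s)]={}&E[G\,(fZ)(t-s)]+E[F_tF_{t'}(Kg)(t-s)]\\
&+E[F_{t'}\xi\,\Gamma_t(s)]+E[F_t\xi\,\Gamma_{t'}(s+t'-t)].
\end{align*}
We use Lemma \ref{l1} and H\"older's inequality. The first two terms are bounded in $C^{p+\nu}$. The last two have $p-1$ continuous derivatives and are piecewise bounded in $C^{p+\nu}$. The $p$th derivative of the third jumps by $E[F_{t'}\xi\alpha_j(t)]$ at $\delta_j$. That of the fourth has bounded jumps, say $J_j(t,t')$, at $\delta_j-(t'-t)$.

Now average over the times with weight $\omega$. The jumps of the fourth term contribute $E[\omega J_j(T_1,T_2)\one\{T_2-T_1>\delta_j-s\}]$. This is Lipschitz in $s$, since $T_2-T_1$ has a bounded density, and (\ref{B}) follows. Under the additional condition, every point $\delta_j-(t'-t)$ is at distance at least $\eta$ from both lags, because $\delta_2-\delta_1\ge4\eta$. This gives the second assertion.
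\end{proof}

It remains to choose $\omega$ and $\chi$ so that $A_j\neq0$. Fix an even function $\varphi\in C_c^\infty(-3,3)$ such that
\begin{equation}\label{phi}
\varphi=1\ \text{on }[-2,2],\qquad\int_0^3y^l\varphi(y)dy=0\quad\text{for all integers }0\le l<\nu .
\end{equation}
One is obtained by correcting a cutoff function on $2<|y|<3$. Put
$$\psi_{z,b}(s)=-\frac{d}{ds}\varphi\Big(\frac{4(s-z)}b\Big).$$
This function vanishes for $|s-z|\ge3b/4$, and has integral zero and bounded $L^1$ norm. So for any function $B$ of the form (\ref{B}), with values in a Banach space,
\begin{equation}\label{detector}
\int\psi_{z,b}B=\sum_{j=1}^2A_j\,\varphi\Big(\frac{4(\delta_j-z)}b\Big)+O\big(b^\kappa\|B_0\|_{C^\kappa}\big).
\end{equation}
For small $\eta>0$ consider the finite family
$$\omega_\pm=\one\{\eta\le\pm(T_2-T_1)\le2\eta\},\qquad\chi_k=\psi^\sharp_{k\eta/2,\,\eta/2},$$
where $k$ runs over the integers with $\eta\le k\eta/2\le1-\eta$. Let $\mathbf R$, $\mathbf B$ and $\mathbf A_j$ be the vectors of the corresponding $R$, $B$ and $A_j$, indexed by $(\pm,k)$. The next lemma is the central step.

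\begin{lemma}\label{l3}
There is $\eta_0\in(0,1/(4L)]$ such that $|\mathbf A_j|\ge2\eta^2$ for $j=1,2$, all $\eta\le\eta_0$ and all models in $\cP$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\eta$. Take $\omega=\omega_+$ if $j=1$ and $\omega=\omega_-$ if $j=2$. Choose $k$ with $|k\eta/2-\delta_j|\le\eta/4$, and put $\psi=\psi_{k\eta/2,\eta/2}$. Its support lies within $5\eta/8$ of $\delta_j$. Fix $t,t'$ with $\omega(t,t')=1$. By (\ref{stein2}) with $G=\alpha_j(t)F_{t'}$,
\begin{align*}
E\big[\alpha_j(t)F_{t'}X_{t'}[\psi^\sharp]\big]={}&E\big[\alpha_j(t)F_{t'}Z_{t'}[\psi^\sharp]\big]+E\Big[\alpha_j(t)\int\psi\,\Gamma_{t'}^{(p)}\Big]\\
&+E\Big[F_{t'}\,D\alpha_j(t)\big[K_{t'}[\psi^\sharp]\big]\Big].
\end{align*}
By (\ref{detector}) and Lemma \ref{l1}, we have $Z_{t'}[\psi^\sharp]=O(\eta^\kappa)$ and $\int\psi\Gamma_{t'}^{(p)}=\alpha_j(t')+O(\eta^\kappa)$ in $L^{16}$.

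For the last term, let $s$ be in the support of $\psi$. If $j=1$ then $t'-s>t-\delta_1$, and if $j=2$ then $t'-s<t-\delta_2$. So $t'-s$ lies outside the window of $F_t$. For $v$ in that window, the function $s\mapsto K(t'-s,v)$ therefore avoids the diagonal and is bounded in $C^{p+\nu}$ on $|s-\delta_j|\le5\eta/8$. Hence
$$K_{t'}[\psi^\sharp](v)=\int\psi(s)\,\partial_s^pK(t'-s,v)ds=O(\eta^\kappa),\qquad v\in[t-\delta_2,t-\delta_1].$$
Since $\alpha_j(t)$ depends on the path only through this window, $|D\alpha_j(t)[g]|$ is at most $|D\alpha_j(t)|$ times the supremum of $|g|$ over the window. Thus the last term is $O(\eta^\kappa)$. Using (A4) and the Lipschitz continuity of $\vartheta$, we obtain
\begin{align*}
E\big[\alpha_j(t)F_{t'}X_{t'}[\psi^\sharp]\big]&=E[\alpha_j(t)\alpha_j(t')]+O(\eta^\kappa)\\
&=E\alpha_j(t)^2+O(\eta^\kappa+\eta^{1/L}).
\end{align*}
Now $P(\omega=1)\le L\eta$ and $|\vartheta|\ge L^{-2}$. Moreover
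$$E[\omega\,\alpha_j(T_1)^2]\ge L^{-6}\eta\int_{2\eta}^{1-2\eta}Ea_j(t)^2dt\ge\eta\{L^{-7}-O(\eta)\}.$$
So one coordinate of $\mathbf A_j$ is at least $\eta\{L^{-7}-O(\eta^\kappa+\eta^{1/L})\}$. This exceeds $2\eta^2$ for small $\eta$.
\end{proof}

\begin{theorem}\label{t1}
(a) Let $m_Y\ge2$ and $m\ge2$. If two models satisfy (A1)--(A4), possibly with different $(r,q,\nu,L)$, and give the same law to the data of one subject, then they have the same lags.

(b) Let $m_Y=1$. For any $r,q,\nu$ and large $L$, there are models in $\cP$ with different lags and the same law of the data, for every $m\le\infty$.

(c) Let $0<\gamma<p$, and require in (A2) only that $Z$ has norm at most $L$ in $C_{16}^\gamma$. For large $L$ there are then models with different lags, with $F_t$ affine in $x$, in which the complete curves $X$ and $(F_t)_{t\in[0,1]}$ have the same joint law.
\end{theorem}

\begin{proof}
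(a) By (\ref{observable}), the law of the data determines all the curves (\ref{M}). By Lemmas \ref{l2} and \ref{l3}, $p$ is the least integer such that one of these curves fails to have $p$ continuous derivatives. The set of points where some $p$th derivative jumps is exactly $\{\delta_1,\delta_2\}$.

(b) Fix a function $\beta^0$ that is symmetric about $1/2$, infinitely differentiable on $[1/4,3/4]$, zero outside this interval, and equal to $(s-1/4)^q$ on $[1/4,3/8]$. Let $\beta$ be a translate of $\beta^0$ by at most $1/8$. Let $X$ be centred Gaussian with covariance $\Lambda$, let $U$ be independent and uniform on $[0,2\pi]$, and set
$$F_t=\cos\Big(U+\int\beta(s)X(t-s)ds\Big).$$
Take uniform visit times and independent standard normal errors. The conditions hold for large $L$, with $Ea_j(t)^2=(q!)^2/2$. Given $(X,T_1)$, the variable $F_{T_1}$ has the law of $\cos U$, whichever translate is used.

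(c) Choose $\gamma<\gamma'<p$. Let $X=V+Z$, where $V$ and $Z$ are independent centred stationary Gaussian processes with spectral densities $\hat\Lambda$ and $\varsigma(\lambda)=(1+\lambda^2)^{-\gamma'-1/2}$. Then $Z\in C_{16}^\gamma$. With $\beta$ as in (b), let $e$ be obtained from $Z$ by the filter with transfer function $-\hat\beta(1+\hat\Lambda/\varsigma)$. It has finite variance, because $|\hat\beta|^2\hat\Lambda^2/\varsigma=O(|\lambda|^{2\gamma'-2p-1})$. Put $U=(Z,e)$ and $F_t=\int\beta(s)X(t-s)ds+e(t)$. The modified conditions hold. The cross spectral density of $F$ and $X$ is
$$\hat\beta(\hat\Lambda+\varsigma)-\hat\beta(1+\hat\Lambda/\varsigma)\varsigma=0,$$
so these jointly Gaussian processes are independent. The spectral density of $F$ is $|\hat\beta|^2(\hat\Lambda+\hat\Lambda^2/\varsigma)$, which is unchanged by translating $\beta$.
\end{proof}

\section{Estimation}
From now on $m_Y\ge2$, $m\ge2$, and $\eta\le\eta_0$ is fixed. Constants may depend on $\eta$ and $m_Y$. Split the predictor measurements into $\mathcal L_1=\{1,\dots,\lfloor m/2\rfloor\}$ and its complement $\mathcal L_2$, and put
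$$\hat X_t^{(j)}[\chi]=\frac1{|\mathcal L_j|}\sum_{l\in\mathcal L_j}\chi(t-S_l)W_l,\qquad j=1,2.$$
For $m=\infty$, put $\hat X_t^{(j)}[\chi]=X_t[\chi]$. For each subject define
$$\hat{\mathbf R}=\big(\omega_\pm Y_1Y_2\hat X^{(2)}_{T_2}[\chi_k]\big)_{\pm,k},\qquad\zeta(\rho)=\hat{\mathbf R}\,\hat X^{(1)}_{T_1}[\rho^\sharp].$$
The two factors of $\zeta(\rho)$ are independent given $\cG$, with conditional means $\mathbf R$ and $X_{T_1}[\rho^\sharp]$. Hence $E\zeta(\rho)=\int\rho\,\mathbf B$. With a bandwidth $h$ and $\varphi_{z,h}(s)=h^{-1}\varphi((s-z)/h)$, let
$$\hat J_b(z)=\frac1n\sum_{i=1}^n\zeta_i(\psi_{z,b}),\qquad\hat\Psi(z)=\frac1n\sum_{i=1}^n\zeta_i(\varphi_{z,h}),$$
and denote their expectations by $J_b(z)$ and $\Psi(z)$. The first statistic is large near a lag, and the second crosses zero there. The lags are estimated in two steps.
\begin{enumerate}
\item Let $\mathcal E$ be the set of $z\in[\eta,1-\eta]$ such that $|\hat J_b(z)|\ge\eta^2$ at every scale $b=h,2h,4h,\dots$ not exceeding $\sqrt h$. Put $\tilde\delta_1=\min\mathcal E$ and $\tilde\delta_2=\max\mathcal E$, or $1/2$ if $\mathcal E$ is empty.
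\item Let $\hat\delta_j$ be the smallest minimizer of $|\hat\Psi(z)|$ over $|z-\tilde\delta_j|\le h$.
\end{enumerate}
The noise level at scale $b$ is given by
$$\sigma_b^2=\frac1{n\,b^{2r+2q+1}}+\frac1{nm\,b^{4r+2q+1}}.$$

\begin{lemma}\label{l4}
Fix $\chi\in C_c^\infty(-3,3)$. Let $b\le1$, and let $\rho=b^{-1}\chi((\cdot-z)/b)$ be supported in $(0,1)$. Put $\xi=X_t[\rho^\sharp]$ and $Q=D\xi\big[K_t[\rho^\sharp]\big]$. Then
\begin{equation}\label{Q}
Q=b^{-2r-2q-1}\Big\{f(t-z)^2H(t-z,t-z)\int(\chi^{(r+q)})^2+O(b)\Big\}
\end{equation}
and $\|\xi\|_{16}\lesssim b^{-r-q-1/2}$. Furthermore
$$E|\zeta(\rho)|^2\lesssim n\sigma_b^2,\qquad E|\zeta(\rho)|^4\lesssim(n\sigma_b^2)^2\{1+(mb)^{-1}\}.$$
\end{lemma}

\begin{proof}
With $g(v)=\rho^\sharp(t-v)f(v)$ we have $Q=\int\rho^\sharp(s)(Kg)(t-s)ds$. Integrate by parts $2r$ times and insert (\ref{green}). As $\|\rho^{(l)}\|_{L^1}\lesssim b^{-l}$,
$$Q=\int\rho^{(q)}(s)\rho^{(p)}(s)(\vartheta f)(t-s)ds+O(b^{-p-q}).$$
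Replacing $(\vartheta f)(t-s)$ by $(\vartheta f)(t-z)$ costs another $O(b^{-p-q})$. Since $\int\rho^{(q)}\rho^{(p)}=(-1)^r\int(\rho^{(r+q)})^2$, this gives (\ref{Q}).

Next, $\|Z_t[\rho^\sharp]\|_{16}\lesssim1$. Identity (\ref{stein2}) with $G=\xi^{15}$ reads
$$E\xi^{16}=E\big[\xi^{15}Z_t[\rho^\sharp]\big]+15E[\xi^{14}Q].$$
So $\|\xi\|_{16}^2\lesssim\|\xi\|_{16}+b^{-2r-2q-1}$, which proves the bound on $\xi$.

Given $\cG$, the error $N=\hat X^{(1)}_{T_1}[\rho^\sharp]-X_{T_1}[\rho^\sharp]$ is an average of at least $m/3$ centred iid variables. We have $\int|\rho^\sharp|^k\lesssim b^{1-k(p+1)}$. Expanding the moments of the average and using Minkowski's inequality, we find
\begin{align*}
\|E(N^2\mid\cG)\|_4&\lesssim m^{-1}b^{-2p-1},\\
\|E(N^4\mid\cG)\|_4&\lesssim m^{-2}b^{-4p-2}+m^{-3}b^{-4p-3}.
\end{align*}
Also $\||\hat{\mathbf R}|\|_{16/3}\lesssim1$. For $k=2,4$, conditional independence and H\"older's inequality give
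$$E|\zeta(\rho)|^k\lesssim\big\||\hat{\mathbf R}|\big\|_{4k/3}^k\Big\{\sup_t\|\xi\|_{4k}^k+\|E(N^k\mid\cG)\|_4\Big\}.$$
The last two claims follow.
\end{proof}

The derivative of $\rho$ in $z$ is $-b^{-1}$ times a function of the same type, with $\chi'$ in place of $\chi$. Hence
\begin{equation}\label{deriv}
E|\partial_z\zeta(\rho)|^2\lesssim n\sigma_b^2/b^2 .
\end{equation}
Let $e(z)=n^{-1}\sum_i\zeta_i(\rho)-E\zeta(\rho)$. On an interval of length $\ell\ge b$ we have $\sup|e|^2\le2b^{-1}\int|e|^2+b\int|e'|^2$. Therefore
\begin{equation}\label{sup}
E\sup_z|e(z)|^2\lesssim(\ell/b)\,\sigma_b^2 .
\end{equation}
This applies to $\hat J_b-J_b$ and, with $b=h$, to $\hat\Psi-\Psi$. Finally, put
$$h_*=\max\big\{n^{-1/(2\nu+2r+2q+1)},\ (nm)^{-1/(2\nu+4r+2q+1)}\big\},$$
so that $h_*^{2\nu}\le\sigma_{h_*}^2\le2h_*^{2\nu}$.

\begin{theorem}\label{t2}
Let $m_Y\ge2$ and $\eta\le\eta_0$ be fixed. There are $c_1,h_0>0$ such that for all $n$, $2\le m\le\infty$, $h\le h_0$, $y>0$ and $j=1,2$,
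$$\sup_{\cP}P\big(|\hat\delta_j-\delta_j|>y\,h(h^\nu+\sigma_h)\big)\le c_1(y^{-2}+\sigma_h^2).$$
In particular, for $h=h_*$, uniformly over $\cP$ and $m$,
$$\hat\delta_j-\delta_j=O_P(h_*^{\nu+1})=O_P\Big(n^{-\frac{\nu+1}{2\nu+2r+2q+1}}+(nm)^{-\frac{\nu+1}{2\nu+4r+2q+1}}\Big).$$
\end{theorem}

\begin{proof}
\emph{First step.} Let $\bar b\ge\sqrt h/2$ be the largest scale. Let $\Omega$ be the event that $|\hat J_b-J_b|\le\eta^2/2$ on $[\eta,1-\eta]$ for $b=\bar b$, and on both intervals $[\delta_j-2b,\delta_j+2b]$ for every other scale. Since $\sigma_b^2\le(h/b)^3\sigma_h^2$ for $b\ge h$, (\ref{sup}) yields
$$P(\Omega^c)\lesssim\sigma_{\bar b}^2/\bar b+\sum_b\sigma_b^2\lesssim\sigma_h^2 .$$
Take $h_0$ so small that the remainder in (\ref{detector}), applied to $\mathbf B$, is at most $\eta^2/4$ at every scale. Then $|J_b(\delta_j)|\ge7\eta^2/4$ by Lemma \ref{l3}. On the other hand, $|J_b(z)|\le\eta^2/4$ when $z$ is at distance at least $3b/4$ from both lags.

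Thus on $\Omega$ both lags belong to $\mathcal E$. By induction from $b=\bar b$ down to $b=h$, every point of $\mathcal E$ is within $3b/4$ of a lag. Hence
\begin{equation}\label{pilot}
|\tilde\delta_j-\delta_j|\le3h/4\qquad\text{on }\Omega .
\end{equation}

\emph{Second step.} Let $|z-\delta_j|\le2h$, and assume $5h<\eta$. Let $P_-$ and $P_+$ be the left and right Taylor polynomials of $\mathbf B$ at $\delta_j$, of degree $\lceil\nu\rceil-1$. By Lemma \ref{l2}, on the support of $\varphi_{z,h}$,
$$\mathbf B(s)=P_-(s)+(P_+-P_-)(s)\one\{s>\delta_j\}+O(h^\nu).$$
By (\ref{phi}), $\varphi_{z,h}$ annihilates these polynomials on each side of $z$, and it equals $1/h$ between $z$ and $\delta_j$. Therefore
\begin{equation}\label{Psi}
\begin{split}
h\Psi(z)&=\int_{\delta_j}^z(P_+-P_-)(s)ds+O(h^{\nu+1})\\
&=\mathbf A_j(z-\delta_j)+O\big((z-\delta_j)^2+h^{\nu+1}\big).
\end{split}
\end{equation}
On $\Omega$ the search interval contains $\delta_j$ and lies within $2h$ of it. So $|\hat\Psi(\hat\delta_j)|\le|\hat\Psi(\delta_j)|$. For small $h_0$, (\ref{Psi}) and Lemma \ref{l3} now give
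$$|\hat\delta_j-\delta_j|\lesssim h^{\nu+1}+h\sup_{|z-\delta_j|\le2h}|\hat\Psi(z)-\Psi(z)|\qquad\text{on }\Omega .$$
The theorem follows from (\ref{sup}) and Markov's inequality.
\end{proof}

\section{Optimality}
We show that the rate cannot be improved, even when much more is known. Let $\cP_{\rm lin}\subset\cP$ consist of the models
$$Y_j=\int_{\delta_1}^{\delta_2}\beta(s)X(T_j-s)ds+e_j,$$
where $X$ is centred Gaussian with the known covariance $\Lambda$, the visit times are uniform, and $e_j,\epsilon_l$ are independent standard normal errors. There is no latent variable.

\begin{theorem}\label{t3}
Fix $r,q,\nu$ and $m_Y$, and let $L$ be large enough. There are $c_2>0$ and $n_0$ such that for $n\ge n_0$, $2\le m\le\infty$, $j=1,2$ and every estimator $\check\delta_j$,
$$\sup_{\cP_{\rm lin}}P\big(|\check\delta_j-\delta_j|\ge c_2h_*^{\nu+1}\big)\ge\frac14 .$$
\end{theorem}

\begin{proof}
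We treat $j=1$; for $j=2$, reflect the coefficient functions about $1/2$. Put $\delta=1/4$, $h=h_*$ and $d=ch^{\nu+1}$ with $0<c\le1$. Take $n_0$ so that $h\le1/8$.

\emph{Two hypotheses.} Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $y_+^0=\one\{y\ge0\}$, set
$$\Delta_*(s)=\chi\Big(\frac{s-\delta}h\Big)\big\{(s-\delta+d)_+^q-(s-\delta)_+^q\big\}.$$
Then $\|\Delta_*\|_{L^1}\lesssim dh^q$. Choose $g_l\in C_c^\infty(0,1)$ with $\int y^kg_l(y)dy=\one\{k=l\}$ for $0\le k,l<2r$, and put
$$\Delta(s)=\Delta_*(s)-\sum_{l<2r}\frac1hg_l\Big(\frac{s-\delta}h\Big)\int\Big(\frac{v-\delta}h\Big)^l\Delta_*(v)dv .$$
Take $\beta^0$ from the proof of Theorem \ref{t1}, and let $\beta^1=\beta^0+\Delta$. Near $\delta-d$ the function $\beta^1$ equals $(s-\delta+d)_+^q$. On $[\delta-d,3/8]$, the $l$th derivative of $\beta^1(s)-(s-\delta)^q$ is $O(dh^{q-1-l})$. So the $C^{q+\nu}$ norm of this difference is $O(dh^{-1-\nu})=O(1)$. Both functions therefore define models in $\cP_{\rm lin}$, and their first lags differ by $d$.

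The function $\Delta$ is supported in $[\delta-h,\delta+h]$, has $2r$ vanishing moments, and satisfies $\|\Delta\|_{L^1}\lesssim dh^q$. For $1\le l\le2r$, its $l$-fold primitive $\Delta_l$ is supported in the same interval and is $O(dh^{q+l-1})$. Put $\Xi(t)=\int\Delta(s)X(t-s)ds$ and $k=\Lambda*\Delta$, so that $\cov(\Xi(t),X(u))=k(t-u)$. By Plancherel's theorem,
\begin{align*}
\var\Xi(t)&\le\|\Delta_r\|_{L^2}^2\lesssim d^2h^{2q+2r-1},\\
\|k\|_{L^2}^2&\le\|\Delta_{2r}\|_{L^2}^2\lesssim d^2h^{2q+4r-1}.
\end{align*}

\emph{Divergence.} Let $\mathcal K$ be the Kullback--Leibler divergence for one subject. Revealing $X$ can only increase it, so $\mathcal K\le m_Y\var\Xi(0)/2$.

For $m<\infty$ we need a second bound. The times and $W=(W_l)$ have the same law under both hypotheses. Given them, $(Y_j)$ is Gaussian with mean $\mu_a$ and covariance $V_a\succeq\mathrm{Id}$ under hypothesis $a=0,1$. From $y-1-\log y\le y+y^{-1}-2$, twice the conditional divergence is at most
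$$|\mu_1-\mu_0|^2+\big\|V_0^{-1/2}(V_1-V_0)V_1^{-1/2}\big\|_F^2\le|\mu_1-\mu_0|^2+\|V_1-V_0\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm.

Fix the times, and put $\Xi_j=\Xi(T_j)$ and $\mathbf k_j=(k(T_j-S_l))_{l\le m}$. The $j$th coordinate of $\mu_1-\mu_0$ is $E(\Xi_j\mid W)$. Its variance is at most $|\mathbf k_j|^2$, because $\var W\succeq\mathrm{Id}$. With $N_j^a=\int\beta^a(s)X(T_j-s)ds$, the $(j,j')$ entry of $V_1-V_0$ is
$$\cov(\Xi_j,N_{j'}^1\mid W)+\cov(N_j^0,\Xi_{j'}\mid W).$$
For any of these variables $N$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\cov(\Xi_j,N\mid W)|&\le|\cov(\Xi_j,N)|+\big|\cov\big(E(\Xi_j\mid W),E(N\mid W)\big)\big|\\
&\lesssim\|k\|_{L^2}+|\mathbf k_j| .
\end{align*}
Since $E|\mathbf k_j|^2\le m\|k\|_{L^2}^2$, we conclude that $\mathcal K\lesssim m\|k\|_{L^2}^2$. The two bounds yield
$$n\mathcal K\lesssim c^2\min\big\{nh^{2\nu+2r+2q+1},\ nm\,h^{2\nu+4r+2q+1}\big\}=c^2 .$$
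Choose $c$ so that $n\mathcal K\le1/2$. By Pinsker's inequality, the total variation distance between the laws of the two samples is at most $1/2$. Hence every estimator errs by at least $d/2$ with probability at least $1/4$ under one of the hypotheses.
\end{proof}

For $m_Y\ge2$, Theorems \ref{t2} and \ref{t3} show that $h_*^{\nu+1}$ is the minimax rate on every class between $\cP_{\rm lin}$ and $\cP$. The rate for complete predictor curves is reached exactly when $m\gtrsim n^{2r/(2\nu+2r+2q+1)}$.

\section{Inference}
By (\ref{Psi}), the estimator behaves like the least squares solution of a linear equation. This suggests the standard error
$$\hat s_j=\frac{h}{n|\hat{\mathbf A}_j|^2}\Big\{\sum_{i=1}^n\big(\hat{\mathbf A}_j^T\zeta_i(\varphi_{\hat\delta_j,h})\big)^2\Big\}^{1/2},\qquad\hat{\mathbf A}_j=\hat J_h(\hat\delta_j).$$

\begin{theorem}\label{t4}
Let $m_Y\ge2$ and $\eta\le\eta_0$ be fixed. Consider any sequence of models in $\cP$ and any sequence $2\le m_n\le\infty$, with $E\epsilon_l^2\ge1/L$ whenever $m_n<\infty$. If $\sigma_h\to0$ and $h^\nu/\sigma_h\to0$, then for $j=1,2$,
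$$(\hat\delta_j-\delta_j)/\hat s_j\to N(0,1)\quad\text{in distribution},\qquad\hat s_j=O_P(h\sigma_h).$$
\end{theorem}

\begin{proof}
Drop the index $j$. Put $e=\hat\Psi-\Psi$, $\mathbf a=\mathbf A/|\mathbf A|$, $\rho=\varphi_{\delta,h}$ and $\zeta_*=\mathbf a^T\zeta(\rho)$.

\emph{Linearization.} Let $z$ be random with $z-\delta=O_P(h\sigma_h)$. With probability tending to one, by (\ref{deriv}),
\begin{equation}\label{equi}
|e(z)-e(\delta)|^2\le|z-\delta|\int_{\delta-2h}^{\delta+2h}|e'|^2=O_P(\sigma_h^3).
\end{equation}
Let $z_*=\delta-h\,\mathbf a^Te(\delta)/|\mathbf A|$, and let $e^\perp=O_P(\sigma_h)$ be the component of $e(\delta)$ orthogonal to $\mathbf a$. By (\ref{Psi}) and (\ref{equi}),
$$\hat\Psi(z)=\mathbf A(z-z_*)/h+e^\perp+o_P(\sigma_h).$$
This applies to $z=z_*$ and, by Theorem \ref{t2}, to $z=\hat\delta$. By (\ref{pilot}), $z_*$ lies in the search interval with probability tending to one, and then $|\hat\Psi(\hat\delta)|\le|\hat\Psi(z_*)|$. Squaring gives $\hat\delta-z_*=o_P(h\sigma_h)$. That is,
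\begin{equation}\label{lin}
\hat\delta-\delta=-\frac h{n|\mathbf A|}\sum_{i=1}^n(\zeta_{*i}-E\zeta_*)+o_P(h\sigma_h).
\end{equation}

\emph{Variance.} Put $R_*=\mathbf a^T\mathbf R$. For a small fixed $b$, (\ref{detector}) and Lemma \ref{l3} give
$$\eta^2\le\mathbf a^TJ_b(\delta)=E\big[R_*X_{T_1}[\psi_{\delta,b}^\sharp]\big]\lesssim\|R_*\|_2 .$$
So $ER_*^2\gtrsim1$. Let $\xi$ and $Q$ be as in Lemma \ref{l4}, with $t=T_1$. Conditional independence, Jensen's inequality and the lower bound on the noise variance give
$$E\zeta_*^2\gtrsim E[R_*^2\xi^2]+m^{-1}h^{-2p-1}ER_*^2 .$$
For fixed times, (\ref{stein2}) with $G=R_*^2\xi$ gives
$$E[R_*^2\xi^2]=E[R_*^2Q]+E\big[R_*^2\xi\,Z_t[\rho^\sharp]\big]+2E\Big[R_*\xi\,DR_*\big[K_t[\rho^\sharp]\big]\Big].$$
By Lemma \ref{l1}, the derivatives of $F_t$, $F_{t'}$ and $X_{t'}[\chi_k]$ in direction $K_t[\rho^\sharp]$ are integrals of $\rho$ against functions bounded in $L^{16}$. So the last two terms are $O(\|\xi\|_{16})=O(h^{-r-q-1/2})$. Averaging over the times and using (\ref{Q}), we get $E[R_*^2\xi^2]\gtrsim h^{-2r-2q-1}$ for small $h$. Together with Lemma \ref{l4}, this shows $E\zeta_*^2\asymp n\sigma_h^2$. Also $E\zeta_*=O(h^\nu)$ by (\ref{Psi}).

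\emph{Limit.} By Lemma \ref{l4},
$$\frac{E\zeta_*^4}{n(E\zeta_*^2)^2}\lesssim\frac1n+\frac1{nmh}\le\sigma_h^2\to0 .$$
So Lyapunov's theorem applies to (\ref{lin}), and $n^{-1}\sum_i\zeta_{*i}^2/E\zeta_*^2\to1$ in probability. By (\ref{detector}) and (\ref{sup}), $\hat{\mathbf A}-\mathbf A\to0$ in probability. The argument for (\ref{equi}) gives
$$\frac1n\sum_{i=1}^n|\zeta_i(\varphi_{\hat\delta,h})-\zeta_i(\rho)|^2=o_P(n\sigma_h^2).$$
Hence $\hat s^2=h^2E\zeta_*^2\,\{1+o_P(1)\}/(n|\mathbf A|^2)$, and both claims follow.
\end{proof}

The usual normal intervals thus have asymptotically correct coverage, uniformly over these models. Taking $h=h_*/\ell_n$ with $\ell_n\to\infty$ slowly, their length exceeds the minimax rate by an arbitrarily slowly growing factor.

\section{Discussion}
Under (A1)--(A4), knowing that the regression is linear, Gaussian and unconfounded does not improve the rate at which the effect lags can be estimated. For the design of a study, the second response measurement decides whether the lags are identified over the whole class. Any further fixed number of responses leaves the rate unchanged.

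The results have limits. Identification needs no knowledge of $r$, $q$ or $\nu$, but the estimator uses all three, together with a sufficiently small $\eta$. We have not studied adaptation or finite sample performance. The constants can be large, since only pairs of nearby visits are used. The window is common to all subjects and has the same order $q$ at both ends. Regular grids, informative visit times and several predictors with correlated rough parts are not covered. We also do not know whether one predictor measurement per subject could replace two.

\end{document}
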